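\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\def\rr{{\mathbb R}}
\def\zz{{\mathbb Z}}
\def\qq{{\mathbb Q}}
\def\ff{{\mathbb F}}
\def\kk{{\mathbb K}}
\def\fqw{\left(\ff_q^M\right)^\infty}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fr}{Fr}

\begin{document}

\title{\bf The Asymptotic Linear Complexity of Automatic Multisequences:\\
Self--Similarity and a Transcendental Uniform Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that over every finite field $\ff_q$ there are three algebraic
power series, linearly independent together with $1$ over $\ff_q(x)$,
whose uniform exponent of simultaneous approximation is transcendental.
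For one or two algebraic series this exponent is rational or infinite.

We also prove that the successive minima of every automatic
multisequence $a\in\fqw$ follow a self--similar limit profile, up to an
error $O(\sqrt n)$. Finally, let $I$ and $S$ be the lower and upper
limit of the normalized linear complexity $L_a(n)/n$. The pairs $(I,S)$
of automatic multisequences with $1,G_1,\dots,G_M$ linearly independent
are exactly the rational solutions of
\[\frac{M}{M+1}\le S<1\quad\mbox{and}\quad M(1-S)\le I\le 1-\frac SM .\]

{\bf Keywords:} Linear complexity, multisequence, automatic sequence,
uniform exponent, Battery Discharge Model, Frobenius.
\end{abstract}

\section{Introduction}

Let $q$ be a power of the prime $p$. A multisequence
$a=(a_{m,t})\in\fqw$ corresponds to $M$ series
\[G_m=\sum_{t\ge1}a_{m,t}x^{-t},\qquad 1\le m\le M .\]
Its linear complexity $L_a(n)$ is the least degree of a polynomial
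$v\ne0$ such that $\deg(G_m-u_m/v)<-n$ for all $m$, with suitable
polynomials $u_m$. We study
\[I=\liminf_{n\to\infty}\frac{L_a(n)}n,\quad
S=\limsup_{n\to\infty}\frac{L_a(n)}n,\quad
U=\liminf_{n\to\infty}\frac1n\max_{j\le n}\,(j-L_a(j)).\]
The first two limits encode the ordinary exponents of approximation of
the point $(G_1,\dots,G_M)$. The third encodes its {\it uniform exponent}
$\hat\lambda=U/(1-U)$. This is the supremum of all $\lambda$ such that,
for {\it every} large $X$, the inequalities $\deg v\le X$ and
$\deg(vG_m-u_m)\le-\lambda X$ have a solution with $v\neq0$.

We call $a$ {\it independent} if $1,G_1,\dots,G_M$ are linearly
independent over $\ff_q(x)$, and {\it automatic} if each row is
$p$--automatic. By Christol's theorem \cite{CKMR}, the latter means that
all $G_m$ are algebraic over $\ff_q(x)$.

Answering a question of Dai, Imamura, and Yang \cite{DIY}, Vielhaber and
Canales \cite{VC} proved that independent multisequences satisfy
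\begin{equation}\label{tri}
\frac M{M+1}\le S\le1,\qquad M(1-S)\le I\le1-\frac SM .
\end{equation}
They realized these pairs by stacking ``hexagons'' in geometric
progression. If the ratio is a power of $p$, such a stack resembles an
orbit of the Frobenius map. This suggests asking which profiles finite
automata can produce.

In Section 2, we identify the drain and batteries of \cite{VC} with
successive minima.

In Section 3, we show that for every automatic multisequence these
minima are self--similar up to $O(\sqrt n)$ (Theorem \ref{limit}). We
deduce that for $M\le2$ the limit $U$ and all limits of the same kind
are rational (Theorem \ref{rational}).

Section 4 realizes every self--similar schedule of battery moves by an
automatic multisequence (Theorem \ref{sched}). It follows that the pairs
$(I,S)$ of independent automatic multisequences are the rational points
of (\ref{tri}) with $S<1$ (Theorem \ref{pairs}).

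Section 5 contains the main result. Rationality fails at the first
possible place: for $M=3$ and every $q$ there is an independent automatic
multisequence with transcendental $U$ and $\hat\lambda$
(Theorem \ref{main}).

For real algebraic points with independent coordinates, the Subspace
Theorem forces all these exponents to take their generic values. In
characteristic $p$ this already fails for $M=1$, as Mahler
\cite{Ma49} observed. For $M=1$, Schmidt \cite{Sch} and Thakur \cite{Th}
realized every rational exponent $\ge 2$, and de Mathan \cite{dM} proved
rationality for hyperquadratic series. Bounds for general automatic
sequences are due to Firicel \cite{Fi} and to M\'erai and Winterhof
\cite{MW}. The latter show $n/d-O(1)\le L_a(n)\le n-n/d+O(1)$ for a series
of degree $d\ge2$; see also the survey \cite{Wi}. Higher ordinary exponents of
particular algebraic series are treated in \cite{BH,Oo}. Irrational
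limits along Frobenius powers are known in Hilbert--Kunz theory
\cite{Br2}, but we know of no earlier algebraic point with an irrational
exponent of approximation.

\section{Successive Minima and Batteries}

Let $k$ be a field, $K=k(x)$, and $K_\infty=k((x^{-1}))$. The degree of a
vector is the largest degree of its entries. Norms are ultrametric and
written additively, so $\nu(cv)=\deg c+\nu(v)$. The $i$--th {\it minimum}
$\mu_i$ of a normed $k[x]$--lattice is the least number such that the
lattice contains $i$ independent vectors of norm at most $\mu_i$.

\medskip\noindent
{\bf Fact} (Mahler \cite{Ma41}, see \cite[Section 2]{RW}).
{\it Let $X\in GL_N(K_\infty)$ and give $k[x]^N$ the norm $\deg(Xv)$. Then
$\sum\mu_i=\deg\det X$. There is a \emph{reduced} basis $(b_i)$: the norm
of $b_i$ is $\mu_i$, and the leading coefficient vectors of the $Xb_i$ are
independent over $k$. The transposed inverse of $X$ has the minima
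$-\mu_N,\dots,-\mu_1$.}
\medskip

In particular, the minima do not change when $k$ is extended. Also, if
the norms of $N$ independent lattice vectors add up to $\deg\det X+c$,
then these norms, once sorted, are within $c$ of the minima.

Now put $N=M+1$ and $u=(1,G_1,\dots,G_M)$. For $t\ge0$, let
$P(t)=(P_1(t),\dots,P_N(t))$ be the minima of $\ff_q[x]^N$ for the norm
\[\|v\|_t=\max(\deg v,\ t+\deg(v\cdot u)),\qquad v=(v_0,\dots,v_M).\]
Omitting $v_0$ from $\deg v$ does not change this norm. This is the
parametric geometry of numbers of Schmidt and Summerer \cite{SS}. By Roy
and Waldschmidt \cite[Theorem A]{RW}, we have:

\smallskip\noindent
1. $P_1(t)+\dots+P_N(t)=t$.\\
2. On each interval $[n,n+1]$, one $P_j$ has slope 1 and the others are
constant.\\
3. The slope of $P_1+\dots+P_j$ can drop from 1 to 0 only where
$P_j=P_{j+1}$.
\smallskip

Clearly, $a$ is independent if and only if $P_1(t)\to\infty$.

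\begin{lemma}\label{dict}
The component of $P$ that rises on $[n,n+1]$ has the value $n-L_a(n)$ at
$t=n$.
\end{lemma}

\begin{proof}
The dual norm of $(v,u_1,\dots,u_M)$ at time $n$ is the degree of
$(x^{-n}v,u_1-vG_1,\dots,u_M-vG_M)$. So $L_a(n)-n$ is the least dual norm
of a lattice vector with leading coefficient vector $(1,0,\dots,0)$.
Write $(1,0,\dots,0)=\sum c_i\lambda_i$, where the $\lambda_i$ are the
leading vectors of a reduced basis $(b_i)$ with norms $\rho_i$. That least
norm is then $\rho=\max\{\rho_i:c_i\ne0\}$. It is attained by
$b=\sum c_ix^{\rho-\rho_i}b_i$, and $b$ can replace one $b_i$ of norm
$\rho$ in the basis.

Passing to time $n+1$ lowers the norm of $b$ by one, raises no norm, and
lowers the degree of the determinant by one. Hence one dual minimum
$\rho$ becomes $\rho-1$, and the others stay.
\end{proof}

The numbers $n-\deg,w_1,\dots,w_M$ in \cite[Algorithm 1]{VC} obey the
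same rule, up to order. Thus the drain and the battery charges of
\cite{VC} are the numbers $\lfloor n/N\rfloor-P_j(n)$.

Lemma \ref{dict} gives $P_N(n)=1+\max_{j<n}(j-L_a(j))$. Moreover,
$P_j(t)/t$ can increase only while $P_j$ rises, and decrease only while it
rests. Therefore
\begin{equation}\label{ISU}
U=\liminf\frac{P_N(t)}t,\quad 1-I=\limsup\frac{P_N(t)}t,\quad
1-S=\liminf\frac{P_1(t)}t,
\end{equation}
where the last formula assumes that $a$ is independent.

\begin{definition}{\it Exponents} (cf.\ Roy \cite{Roy})\\
For a linear form $T$ on $\rr^N$ with rational coefficients, the
{\it $T$--exponent} of $a$ is $\liminf_{t\to\infty}T(P(t))/t$.
\end{definition}

\section{Automatic Multisequences I:\\ The Limit Profile}

We first solve the approximation problem in a second variable, treating
the $G_m$ as constants. Then we replace that variable by a large
Frobenius power of the first. Products $\beta^mc$ of the kind used below,
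and the proof that they are independent, come from Bombieri's version of
Stepanov's method \cite{Bo}. Langer's theorem is used as in Hilbert--Kunz
theory \cite{Br1,Tr}.

\begin{theorem}\label{limit}
Let $a\in\fqw$ be automatic. There are a power $Q$ of $q$ and a Lipschitz
function $P^\infty\colon[0,\infty)\to\rr^N$ such that
\[P^\infty(Qt)=Q\,P^\infty(t)\qquad\mbox{and}\qquad
P(t)=P^\infty(t)+O(\sqrt t).\]
Moreover, $P^\infty(t)\in\qq^N$ for all $t\ge0$ in $\zz[1/p]$.
\end{theorem}

\begin{proof}
The $G_m$ lie in $K_\infty$, so they are separable over $K$. Let $F/K$ be
a finite Galois extension in which their minimal polynomials split.
After extending the constants, we may assume that $k=\ff_Q$ is the
constant field of $F$ and that all poles $\wp$ of $x$ are $k$--rational.
Let $C$ be the smooth projective curve of $F$, of genus $g$. Let
$D=\sum e_\wp\wp$ be the polar divisor of $x$, of degree $\gamma$.

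Each completion $F_\wp$ contains $K_\infty$, and there $u$ equals a vector
$u_\wp\in F^N$ that is regular at $\wp$. Fix a divisor $Z>0$ that bounds
the poles of all $u_\wp$.

\smallskip\noindent
a) {\it Two bundles.}
Let $E_n\subset{\cal O}_C^N$ be defined by
$\ord_\wp(v\cdot u_\wp)\ge e_\wp n$ for all $\wp$. A reduced basis $(b_i)$
at time $n$ is a basis of $E_n$ away from $D$, and $(x^{-P_i(n)}b_i)$ is a
basis at each $\wp$. Hence
\begin{equation}\label{split}
E_n\cong\bigoplus_i{\cal O}_C(-P_i(n)D).
\end{equation}
On the curve $C_F$, with constant field $F$, define
${\cal E}_n\subset{\cal O}^N$ by the same conditions, but with $u_\wp$ regarded
as a {\it constant} vector. It has degree $-\gamma n$. Let $y_i(n)\in[0,n]$
be the least integer $d$ such that ${\cal E}_n(dD)$ has $i$ generically
independent global sections. Taking determinants gives $\sum y_i(n)\ge n$.

Let $\sigma_1\ge\dots\ge\sigma_N$ be the Harder--Narasimhan slopes of
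${\cal E}_n$. They add up to $-\gamma n$. A bundle with all slopes above $2g-1$
is globally generated, so $y_i(n)\le(2g-\sigma_i)/\gamma+1$. Consequently
\begin{equation}\label{mink}
y_i(n)=-\sigma_i/\gamma+O(1),\qquad\sum_iy_i(n)=n+O(1).
\end{equation}

\noindent
b) {\it Sections with small coefficients.}
Let $0\le d\le n$. Let $(\beta_j)$ be a $k$--basis of $H^0(C,dD)$, with local
expansions $\beta_j=\sum_s\beta_{j,\wp,s}\pi_\wp^s$, $\beta_{j,\wp,s}\in k$. The
sections of ${\cal E}_n(dD)$ are the sums $\sum_j\beta_j\otimes c_j$,
$c_j\in F^N$, with
\begin{equation}\label{lin}
\sum_j\beta_{j,\wp,s}\,(c_j\cdot u_\wp)=0\qquad
\mbox{for all $\wp$ and }-e_\wp d\le s<e_\wp(n-d).
\end{equation}
These are $\gamma n$ linear equations with coefficients in $H^0(C,Z)$. By
Cramer's rule, the solution space is spanned by solutions with entries in
$H^0(C,Z_n)$, where $Z_n=\gamma nZ$. Among such solutions choose
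independent sections $f_1,\dots,f_N$, with $d=y_i(n)$ for $f_i$.

\smallskip\noindent
c) {\it Specialization.}
For a power $m$ of $Q$, consider the ring homomorphism
$\phi\colon F\otimes_kF\to F$, $\beta\otimes c\mapsto\beta^mc$. Since
$\beta_j^m=\sum_s\beta_{j,\wp,s}\pi_\wp^{ms}$, the equations (\ref{lin}) show
that $\phi(f_i)$ is a section of $E_{mn}(my_i(n)D+Z_n)$.

If $m>\deg Z'$, then $\phi$ is injective on $F\otimes H^0(C,Z')$. Indeed,
write a nonzero element as $\sum\beta_j\otimes c_j$, where the $\beta_j$ have
distinct orders at some $\wp$ and all $c_j\ne0$. The orders of the $c_j$
differ by at most $\deg Z'$, so the $\beta_j^mc_j$ have distinct orders.

Apply this to $\det(f_1,\dots,f_N)$ with $Z'=NZ_n$. It follows that the
$\phi(f_i)$ are independent if $m>c_1n$, where $c_1=N\gamma\deg Z$. By
(\ref{split}), we then have $P_i(mn)\le my_i(n)+n\deg Z$ for all $i$. The
left sides add up to $mn$, so (\ref{mink}) yields a constant $c_2$ with
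\begin{equation}\label{key}
|P_i(mn)/m-y_i(n)|\le c_2\qquad\mbox{for all powers $m>c_1n$ of $Q$.}
\end{equation}

\noindent
d) {\it The limit.}
Use (\ref{key}) with $Q^jn$ in place of $n$. All but finitely many of the
numbers $P_i(Q^rn)/Q^r$ lie within $c_2Q^{-j}$ of $y_i(Q^jn)/Q^j$, so they
converge. The functions $P_i(Q^rt)/Q^r$ are $1$--Lipschitz and converge on
$\zz[1/p]$. Hence they converge locally uniformly to a self--similar
function $P_i^\infty$, and $|P_i^\infty(n)-y_i(n)|\le c_2$.

Given a large $t$, let $m$ be the least power of $Q$ with $m^2>c_1t$, and
let $n=\lfloor t/m\rfloor$. Then (\ref{key}) applies and gives
$|P_i(t)-P_i^\infty(t)|\le(2c_2+2)m=O(\sqrt t)$.

\smallskip\noindent
e) {\it Rationality.}
The $Q$--Frobenius of $C$, extended $F$--linearly, pulls ${\cal E}_n$ back
to ${\cal E}_{Qn}$. Over $\overline F$, it differs from a power of the absolute
Frobenius only by an automorphism of the constants. By Langer
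\cite[Theorem 2.7]{La}, the Harder--Narasimhan slopes of the $j$--th
Frobenius pull--back of a bundle, divided by $p^j$, are eventually
constant. By (\ref{mink}), $P_i^\infty(n)=\lim_j y_i(Q^jn)/Q^j$ is thus
rational.
\end{proof}

The linear complexity itself has a limit as well. Lemma \ref{dict} gives
\[\sum_{j<n}L_a(j)=\frac12\Big(n^2-\sum_iP_i(n)^2\Big),\]
and $L_a$ is nondecreasing. So $L_a(\lfloor Q^rt\rfloor)/Q^r$ converges for
all but countably many $t>0$.

\begin{theorem}\label{rational}
Let $a\in\fqw$ be automatic.

$(i)$ For $T(P)=P_1+\dots+P_j$, the $T$--exponent is rational.

$(ii)$ If $M\le2$, every $T$--exponent is rational. In particular, $U$ is
rational.
\end{theorem}

\begin{proof}
Properties 2 and 3 pass to the limit as follows.

\smallskip\noindent
$(*)$ On an open interval where $P_j^\infty<P_{j+1}^\infty$, the function
$P_1^\infty+\dots+P_j^\infty$ is convex with slopes in $\{0,1\}$. By Theorem
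\ref{limit}, its one or two linear pieces have rational coefficients.
\smallskip

The $T$--exponent is $\theta=\min_{t>0}T(P^\infty(t))/t$, attained at some
$t_0\in[1,Q]$. Suppose that $\theta$ is irrational. Group the indices $j$
into blocks with equal values $P_j^\infty(t_0)$, and let $\overline P(t)$ arise
from $P^\infty(t)$ by averaging over each block. Then
$\overline P(t_0)=P^\infty(t_0)$. By $(*)$, $\overline P$ is piecewise linear near
$t_0$, with rational coefficients and break points.

Hence $t_0$ is irrational, and $T(\overline P(t))/t=\alpha+\beta/t$ near $t_0$
with $\alpha,\beta\in\qq$ and $\beta\ne0$. On some open interval $J$ with
endpoint $t_0$, we therefore have
\[T(\overline P(t))<\theta t\le T(P^\infty(t)).\]

$(i)$ This is impossible, since averaging does not decrease the sum of the
$j$ smallest entries.

$(ii)$ There is more than one block, since $\beta\ne0$. Some block has two
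elements, since $P^\infty\ne\overline P$ on $J$. As $N\le3$, there is just
one such block $\{j,j+1\}$, and $P^\infty_{j+1}-P^\infty_j>0$ throughout $J$.
By $(*)$, on the part of $J$ near $t_0$ this difference is a nonzero
affine function with rational coefficients. It vanishes at the
irrational point $t_0$, a contradiction.
\end{proof}

\section{Automatic Multisequences II:\\ Existence for Every Rational Pair with $S<1$}

In the hexagons of \cite{VC}, several batteries move together. We model a
group of $n$ batteries by a field extension of degree $n$. For two groups
of size one, the construction is the continued fraction construction of
\cite{Sch,Th}. If all groups have size one, its steps are essentially those of
\cite[Section 3]{RW}.

\begin{definition}{\it Schedules}\\
Let $N=n_1+\dots+n_r$ with $r\ge2$. A {\it schedule} consists of positive
integer {\it levels} $A=(A_1,\dots,A_r)$ and an infinite sequence of moves.
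The move $(i,\rho)$ raises $A_i$ linearly by the integer $\rho\ge1$. The next
move must concern a group $j\ne i$ with $A_j\le A_i$ at that moment. The
{\it graph} of the schedule is the sorted list of the levels, with $A_i$
repeated $n_i$ times, as a function of $t=\sum n_iA_i$.

The schedule is {\it self--similar} if, for some $h\ge1$ and some power $Q$
of $p$, the first $h$ moves multiply $A$ by $Q$, and move $s+h$ is
$(i,Q\rho)$ whenever move $s$ is $(i,\rho)$.
\end{definition}

\begin{theorem}\label{sched}
For every self--similar schedule there is an independent automatic
$a\in\fqw$ such that $P$ differs from the graph of the schedule by $O(1)$.
\end{theorem}

\begin{proof}
We work over $k=\ff_p$. For $n\ge2$ let $K_n=K(\theta_n)$, where
$\theta_n^n-x\theta_n+1=0$. This polynomial is irreducible and separable,
and $\theta_n$ is a unit of $k[x][\theta_n]$. One root lies in $K_\infty$ and
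has degree $-1$. The others have degree $1/(n-1)$. For $n=1$ put $K_1=K$ and
$\theta_1=1$.

Let $V=\bigoplus_i K_{n_i}\otimes K_\infty$ and
$\Gamma=\bigoplus_i k[x][\theta_{n_i}]$. For $\beta\in V$, write
$\beta_i^{(1)},\dots,\beta_i^{(n_i)}$ for the conjugates of its $i$--th
component, the first one belonging to the root just singled out. The norm
\[\nu_A(\beta)=\max_{i,\sigma}\,(A_i+\deg\beta_i^{(\sigma)})\]
has the levels as its minima on $\Gamma$, up to $O(1)$ uniformly in $A$.
Call a linear form $\varphi$ a {\it unit form} for a norm $\nu$ if
$\max_{v\ne0}(\deg\varphi(v)-\nu(v))=0$, and put
$\nu[\varphi,\tau]=\max(\nu,\tau+\deg\varphi)$.

\smallskip\noindent
a) {\it One move.}
For a move $(i,\rho)$ at levels $A$, take the unit form
$\varphi=x^{A_i}\beta_i^{(1)}$. Let $0\le\rho'\le\rho$ be an integer.
Multiplying $\beta_i$ by $\theta_{n_i}^{-(n_i-1)\rho'}$ preserves $\Gamma$ and
carries $\nu_A[\varphi,n_i\rho']$ to $\nu_{A'}$, where $A'$ is $A$ with $A_i$
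raised by $\rho'$. For $\rho'=\rho$, we follow this map by
\[\beta_j\mapsto\beta_j+x^{A'_i-A'_j}\Tr\beta_i,\]
where $j$ is the next group to move. This preserves $\Gamma$ and $\nu_{A'}$.
Let $W_s$ be the composite map for move $s$.

Pulling back by $W_{s-1}\cdots W_1$, we get norms $\nu_s$ and unit forms
$\varphi_s$ with $\nu_{s+1}=\nu_s[\varphi_s,l_s]$, where $l_s=n_i\rho$. Let
$e_s$ be the pull--back of a vector whose only nonzero coordinate at the
start of move $s$ is $\beta_i^{(1)}$. Then
\[\deg\varphi_s(e_s)=\nu_s(e_s),\qquad\deg\varphi_{s+1}(e_s)=\nu_{s+1}(e_s).\]

\noindent
b) {\it Joining the moves.}
Fix $J$ and put $\psi_J=\varphi_J$. By descending induction we construct
forms $\psi_s$ with $\deg(\psi_s-\varphi_s)\le\nu_s-l_s$. Given
$\psi_{s+1}$, the number $c=\varphi_s(e_s)/\psi_{s+1}(e_s)$ has degree $-l_s$.
Put $\psi_s=c\psi_{s+1}$. Then $\psi_s-\varphi_s$ vanishes on $e_s$, and it
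satisfies the bound on $\ker\varphi_s$, where $\nu_{s+1}=\nu_s$. Projection
onto $\ker\varphi_s$ along $e_s$ does not increase $\nu_s$, so the bound holds
everywhere.

Thus $\nu_s[\psi_s,\tau]=\nu_s[\varphi_s,\tau]$ for $\tau\le l_s$, and
$\nu_s[\psi_s,l_s+\tau]=\nu_{s+1}[\psi_{s+1},\tau]$ for $\tau\ge0$. Letting
$J\to\infty$, compactness gives a unit form $\psi$ with
\[\nu_1[\psi,l_1+\dots+l_{s-1}+\tau]=\nu_s[\varphi_s,\tau]\qquad
(s\ge1,\ 0\le\tau\le l_s).\]
In a suitable basis of $\Gamma$, $\psi$ is proportional to some
$u=(1,G_1,\dots,G_M)$ with $\deg G_m<0$. The norms $\|\cdot\|_t$ and
$\nu_1[\psi,t]$ differ by $O(1)$. So $P$ is the graph up to $O(1)$, and
$P_1\to\infty$.

\smallskip\noindent
c) {\it Algebraicity.}
The kernel of $\psi$ consists of the $v$ for which $\nu_s(v)$ is bounded
above. The map $\Fr\colon\beta\mapsto\beta^Q$ satisfies
$\nu_{QA}\circ\Fr=Q\nu_A$ and $W_{s+h}\Fr=\Fr W_s$. Hence
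$(W_h\cdots W_1)^{-1}\Fr$ maps $\ker\psi$ into itself. In coordinates this
map is $v\mapsto Bv^{(Q)}$, where $v^{(Q)}$ is the entrywise power and
$B\in GL_N(K)$ by separability. So $u$ is proportional to $u^{(Q)}B^{-1}$.
The finitely generated field $F=K(G_1,\dots,G_M)$ therefore equals $K(F^p)$.
It has no nonzero $K$--derivation, and so it is algebraic over $K$.
\end{proof}

\begin{theorem}\label{pairs}
The pairs $(I,S)$ of independent automatic multisequences $a\in\fqw$ are
exactly the rational solutions of $(\ref{tri})$ with $S<1$.
\end{theorem}

\begin{proof}
The inequalities hold by \cite[Proposition 4 and Theorem 6]{VC}.
Rationality follows from (\ref{ISU}) and Theorem \ref{rational}$(i)$ with
$j=1$ and $j=M$. If the $G_m$ generate a field of degree $d$, taking norms
gives Liouville's inequality $\deg(v\cdot u)\ge-(d-1)\deg v-O(1)$. Hence
$P_1(t)\ge t/d-O(1)$ and $S<1$.

Conversely, let $(I,S)$ be such a solution, and put $\alpha=1-S$,
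$\beta=1-I$. Then $0<\alpha\le1/N$ and $M\alpha+\beta\le1\le\alpha+M\beta$.
If $\alpha=1/N$, then $\beta=1/N$, and $G_m=\theta_N^m$ works by Liouville's
inequality with $d=N$.

Otherwise $\alpha<1/N<\beta$. Take two groups, with $n_1=M$ and $n_2=1$, and
put
\[r_-=\frac{M\alpha}{1-\alpha}<1<r_+=\frac{M\beta}{1-\beta}.\]
While $A_2/A_1\in[r_-,r_+]$, the quotient $A_2/t$ lies in $[\alpha,\beta]$,
with endpoints corresponding to endpoints. Also
$A_1/t=(1-A_2/t)/M\in[\alpha,\beta]$.

A {\it round} raises $A_2$ until $A_2/A_1=r$, and then $A_1$ until
$A_2/A_1=r'$. Here $r,r'$ are rational with $r_-\le r'<1<r\le r_+$. The
round multiplies $A_1$ by $r/r'$, which can be any rational number in
$(1,r_+/r_-]$. Start with $A_2/A_1=r_-$. Choose finitely many rounds, the
last one with $(r,r')=(r_+,r_-)$, whose factors multiply to a power $Q$ of
$p$. Clear denominators and repeat these rounds forever. Now Theorem
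\ref{sched} and (\ref{ISU}) give the pair $(I,S)$.
\end{proof}

\section{A Transcendental Uniform Exponent}

By the proof of Theorem \ref{rational}, an irrational exponent requires
batteries that meet at an irrational time $t_*$. We arrange such a meeting
of three batteries. Magnifying the profile near $t_*$ by the factor $Q$
will execute one instruction of a small machine, and the outcome will
decide the next digit of $t_*$. The machine tests the identity
$z^\nu+(1-z)^\nu=1$, whose aperiodic set of solutions $\nu$ is familiar from
Lech \cite{Le} and Derksen \cite{De}.

Let $z,y$ be indeterminates, $\kk=\overline{\ff}_p(z)$, and $V=\kk^3$, with
unit vectors $e_1,e_2,e_3$ and coordinates $X_1,X_2,X_3$. {\it Points} and
{\it lines} are subspaces of $V$ of dimension 1 and 2. Until we specialize,
lattices are $\kk[y]$--lattices and degrees are taken in $y$.

\begin{definition}{\it States}\\
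Fix finitely many distinct monic irreducible polynomials in $\ff_p[y]$, the
{\it cells}. Let ${\cal A}$ be the set of their roots, and $Q$ a power of $p$
with ${\cal A}\subset\ff_Q$. A {\it state} $\Sigma$ consists of a point
$\ell_\alpha$ for each $\alpha\in{\cal A}$, a point $e$, and a line $H$ not
containing $e$. A cell {\it holds} $\ell$ if $\ell_\alpha=\ell$ at all its roots.

For monic $D$ with roots in ${\cal A}$ and $\tau\in\zz$, let
$\mu_i^\Sigma(D,\tau)$ be the minima of
\[\Gamma_\Sigma(D)=V[y]+\sum_{\alpha\in{\cal A}}(y-\alpha)^{-\ord_\alpha D}\,\ell_\alpha[y]\]
for the norm $\max(\deg s_H,\tau+\deg s_e)$, where $s=s_H+s_e$ according to
$V=H\oplus e$.
\end{definition}

\begin{definition}{\it Instructions}\\
An {\it instruction} is a nonconstant polynomial $d$ of one of two kinds.
Either it is a power of one cell, or it is a {\tt JOIN}: a product $d'd''$ of
powers of two different cells, where $d'$ and $d''$ have equal degree and
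take only the values $0,1$ on ${\cal A}$. It can be executed in two cases.

(A) All cells dividing $d$ hold the same point $\ell$, and $\ell\not\subset H$.
Then $e:=\ell$. For each $\alpha$ with $d(\alpha)\ne0$, the point $\ell_\alpha$
is moved by the linear map that is $d(\alpha)$ on $\ell$ and $1$ on $H$. We put
$\kappa=0$ and $\delta=\deg d$.

(B) $d$ is a {\tt JOIN} whose cells hold points $\ell',\ell''$ with
$\ell'+\ell''+e=V$. Then $H:=\ell'+\ell''$, and nothing else changes. We put
$\kappa=\delta=-\frac12\deg d$.
\end{definition}

In both cases $3\kappa=\delta-\deg d$. Any two cells have a {\tt JOIN},
because nonzero elements of a finite field have finite order.

\begin{lemma}\label{step}
Let $d$ take $\Sigma$ to $\Sigma'$. Let $n$ be a power of $Q$ (possibly $1$), and let
$\deg D\le n$. Then

$(i)$ $\mu_i^\Sigma(d^nD,n\delta+\tau)=n\kappa+\mu_i^{\Sigma'}(D,\tau)$ for
$|\tau|\le n$,

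$(ii)$ $\mu_3^\Sigma(d^nD,\tau)\ge n\kappa-\deg D$ for all $\tau$.
\end{lemma}

\begin{proof}
$(i)$ In case (A), let $\Phi$ be $d^{-n}$ on $\ell$ and $1$ on $H$. In case
(B), let $\Phi$ be $d'^{-n}$, $d''^{-n}$, $1$ on $\ell'$, $\ell''$, $e$. We check
$\Phi\Gamma_{\Sigma'}(D)=\Gamma_\Sigma(d^nD)$ locally. At a root $\alpha$ of $d$,
$\Phi$ is diagonal in a basis containing $\ell_\alpha$. It has the required pole
on $\ell_\alpha$ and unit entries otherwise. At any other $\alpha\in{\cal A}$ we have
$d^n\equiv d(\alpha)\bmod(y-\alpha)^n$, and likewise for $d',d''$. So $\Phi^{-1}$ is
congruent modulo $(y-\alpha)^n$ to the constant map that moves $\ell_\alpha$.
This suffices, since $\ord_\alpha D\le n$.

The norm does not depend on $e$ when its parameter is $\ge0$, and does not
depend on $H$ when its parameter is $\le0$. Now $n\delta+\tau\ge0$ in case (A),
and $n\delta+\tau\le0$ in case (B). So we may use the pair $(e,H)$ of $\Sigma'$ on
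both sides. The norm of $\Phi s$ at $n\delta+\tau$ is then $n\kappa$ plus the norm
of $s$ at $\tau$.

$(ii)$ Let $f\ne0$ be a linear form on $V$ vanishing on $e$ and on $\ell$,
respectively on $e$ and on $\ell''$. It maps the lattice into $D^{-1}\kk[y]$,
respectively $(d'^nD)^{-1}\kk[y]$. Among three independent vectors, one has
$f(s)\ne0$, and then $\deg s_H\ge\deg f(s)\ge n\kappa-\deg D$.
\end{proof}

{\it Description of the Program}:

There are two variable cells, {\tt counter} and {\tt probe}. In addition there
is one {\it constant} cell for each of $e_1,e_2,e_3$, $(1,-1,0)$, $(1,0,-1)$, and
for two $\ff_p(z)$--rational points on each of the finitely many fixed lines
used below. The cell holding $(1,-1,0)$ is $y$. The degrees of {\tt counter} and
{\tt probe} are two different primes, larger than the degrees of all constant
cells. Let $H_*$ be the line $X_1+X_2+X_3=0$, which contains no $e_i$. We use two
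subroutines.

{\tt SELECT}$(i)$ requires $e\not\subset H_*$. It first {\tt JOIN}s $(1,-1,0)$ and
$(1,0,-1)$. Then it executes a power of the cell of $e_i$ that takes only the
values $0,1$ on ${\cal A}$. The result is $(e,H)=(e_i,H_*)$, and no $\ell_\alpha$
changes.

{\tt SHEAR}$({\mathfrak c};f,f')$ acts on a variable cell $\mathfrak c$. It requires
$e=e_i$ and linear forms with $f(e_i)=f'(e_i)=1$, whose kernels can be
{\tt JOIN}ed from cells other than $\mathfrak c$. It applies
\begin{equation}\label{shear}
s\mapsto s+(f-f')(s)\,e_i
\end{equation}
to the point in $\mathfrak c$, and keeps $e$ and the contents of all other cells.

To implement it, let $\mathfrak a$ be the cell of $e_i$, let $b$ be the product of the
degrees of all cells except $\mathfrak c$, and put $d={\mathfrak a}^{p^b-1}$. Then
$d(\alpha)=1$ at the roots of all cells other than $\mathfrak a$ and $\mathfrak c$. At a root
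$\alpha$ of $\mathfrak c$ we have $\zeta=d(\alpha)\ne1$, because
${\mathfrak a}(\alpha)\notin\ff_p$ and $\deg{\mathfrak c}$ is prime to $b$. The order $\iota$ of
$\zeta$ is prime to $p$ and the same for all roots of $\mathfrak c$. The four instructions
\[\mbox{\tt JOIN }\ker f;\qquad d^j;\qquad\mbox{\tt JOIN }\ker f';\qquad d^{\iota-j}\]
move $\ell_\alpha$ by $s\mapsto s+(1-\zeta^{-j})(f-f')(s)e_i$. Under composition,
the coefficients of these maps add, and
$\sum_{j=1}^{\iota-1}(1-\zeta^{-j})=\iota$. So we run through $j=1,\dots,\iota-1$
a number of times that is inverse to $\iota$ modulo $p$. This gives (\ref{shear}).

With $f=X_i+\lambda X_j$ and $f'=X_i$, we obtain every elementary matrix over
$\ff_p(z)$. The matrix
\[B=\frac1{z(1-z)}\,{\rm diag}\big(z^3,(1-z)^3,1\big)\]
has determinant 1, so we can fix a factorization of it into elementary matrices.

\begin{algorithm}\label{alg}
{\tt digits}\\
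${\tt counter}:=(z^{p^2},(1-z)^{p^2},1)$; ${\tt probe}:=e_3$\\
{\tt FOR} $i:=0,1,2,\dots$\\
\hspace*{6mm} // ${\tt counter}=(z^\nu,(1-z)^\nu,1)$ with $\nu=p^2+3i$\\
\hspace*{6mm} // $c=z^\nu+(1-z)^\nu$, $f=X_1+X_2-cX_3$, $f'=X_1+X_2-X_3$\\
\hspace*{6mm} // $\ker f$ is the {\tt JOIN} of {\tt counter} and $(1,-1,0)$\\
\hspace*{6mm} {\tt SELECT}$(1)$; {\tt SHEAR}$({\tt probe};f,f')$\quad // ${\tt probe}=(1-c,0,1)$\\
\hspace*{6mm} {\tt SELECT}$(2)$; {\tt JOIN} {\tt probe} and $e_3$\quad // the test\\
\hspace*{6mm} {\tt SELECT}$(1)$; {\tt SHEAR}$({\tt probe};f',f)$\quad // ${\tt probe}=e_3$\\
\hspace*{6mm} apply $B$ to {\tt counter} by {\tt SELECT} and {\tt SHEAR}\\
{\tt ENDFOR}
\end{algorithm}

If $c\ne1$, the test is in case (B), since the line $X_2=0$ misses $e_2$. If
$c=1$, it is in case (A), since $e_3\not\subset H_*$; it then only sets $e:=e_3$.
Either way the next {\tt SELECT} can be executed. So the program runs forever if
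initially $e\not\subset H_*$. The instructions $d_1,d_2,\dots$ are periodic, with some
period $h\ge3$, and $y$ divides $d_1$. The associated numbers $\kappa_j,\delta_j$ are
periodic except at the tests.

Next we load the initial state from two series. For Laurent polynomials
$R_1,R_2$ in $y$, let $\mu_i^{R,n}(D,t)$ be the minima of the lattice of all
$(w,v_1,v_2)\in D^{-1}\kk[y]\times\kk[y]^2$ for the norm
\[\max\big(\deg v_1,\ \deg v_2,\ t+\deg(w+v_1R_1(y^n)+v_2R_2(y^n))\big).\]

\begin{lemma}\label{start}
There are $m\ge1$, polynomials $R_1,R_2\in\ff_p[z,y^{-1}]$ with $y$--exponents in
$[-4m,-m]$, and an initial state $\Sigma$ for Algorithm $\ref{alg}$ with
$e\not\subset H_*$, all independent of $Q$, with the following property. If $n$ is a
power of $Q$ and $\deg D\le n$, then

$(i)$ $\mu_i^{R,n}(D,3mn+\tau)=mn+\mu_i^\Sigma(D,\tau)$ for $|\tau|\le n$,

$(ii)$ $\mu_3^{R,n}(D,t)\ge mn-\deg D$ for $t\ge mn$.
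\end{lemma}

\begin{proof}
Since $\ff_p(z)$ is infinite, we can choose $\ff_p(z)$--rational coordinates
$s_0,s_1,s_2$ with two properties. Every cell initially holds a point
$(1,\xi,\eta)$ with $\eta\ne0$, and the point $e=\{s_0=s_2=0\}$ is not on $H_*$. Put
$H=\{s_1=0\}$.

Let $\Pi$ be the product of the cells, $m=2\deg\Pi$, and $g=\Pi^2+1$. Choose monic
$g_1,g_2\in\ff_p(z)[y]$ of degree $m/2$ with $g_1\equiv\eta$ and
$1+g_1g_2\equiv\xi$ modulo each cell. The substitution
\[s_0=w,\qquad s_2=g_1(gw+v_1)+v_2,\qquad s_1=(gw+v_1)+g_2s_2\]
is unimodular. Modulo each cell, it sends $(1,0,0)$ to $(1,\xi,\eta)$. After replacing
$y$ by $y^n$ in its coefficients, it therefore maps our lattice onto
$\Gamma_\Sigma(D)$.

For the moment take $R_1=1/g$ and $R_2=g_2/(g(1+g_1g_2))$. Then
\[w+v_1R_1+v_2R_2=\frac{s_1}{g(1+g_1g_2)},\]
\[v_1=-gs_0+s_1-g_2s_2,\qquad v_2=(1+g_1g_2)s_2-g_1s_1.\]
With $y^n$ for $y$, the vector $y^{-mn}(v_1,v_2)$ differs from $(-s_0,s_2)$ by linear
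forms in $s$ with coefficients of degree at most $-n$. So for $\tau\ge-n$, the norm at
$t=3mn+\tau$ is $mn+\max(\deg s_0,\deg s_2,\tau+\deg s_1)$. This is $(i)$.

Cutting off the expansions of $R_1,R_2$ after $y^{-4m}$ changes no norm with
$t\le4mn$. Multiplying both by a common denominator from $\ff_p[z]$ only rescales
$v_1,v_2$ by a constant. This gives $R_1,R_2$ the required form.

For $(ii)$, one of three independent vectors has $w\ne0$, so $\deg w\ge-\deg D$.
Either some $\deg v_i\ge mn-\deg D$, or $w$ dominates the linear form and the norm is
at least $t-\deg D$.
\end{proof}

Now fix $Q$ larger than $24m$, than $10\deg d_j$ for all $j$, and than the
$z$--degrees of $R_1,R_2$. Put $\kappa_0=m$, $\delta_0=3m$, and
\[D_J=\prod_{j=1}^Jd_j^{Q^{J-j}},\qquad t_J=\sum_{j=0}^J\delta_jQ^{J-j},\qquad
K_J=\sum_{j=0}^J\kappa_jQ^{J-j}.\]

\begin{lemma}\label{many}
For integers $t$ with $mQ^J\le t\le t_J$,
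\[\mu_3^{R,Q^J}(D_J,t)\ge K_J-\frac{t_J-t}4,\]
and equality holds at $t=t_J$.
\end{lemma}

\begin{proof}
Let $\Sigma_j$ be the state after $j$ instructions. Let $D',\tau',\kappa'$ be the parts of
$D_J,t_J,K_J$ that come from indices above $j$. We show by descending induction on $j$ that
\[\mu_3^{\Sigma_j}(D',\tau)\ge\kappa'-(\tau'-\tau)/4\quad\mbox{for }\tau\le\tau',\]
with equality at $\tau'$. For $j=J$ this holds, as $\mu_3^{\Sigma_J}(1,\tau)=0$ for
$\tau\le0$.

Assume it for some $j\ge1$, and put $n=Q^{J-j}$. By the choice of $Q$, the numbers
$\deg D'$, $|\tau'|$, $|\kappa'|$ are at most $n/9$. For $\tau\ge n\delta_j-n$, the claim for
$j-1$ follows from Lemma \ref{step}$(i)$. For $\tau<n\delta_j-n$, Lemma
\ref{step}$(ii)$ bounds the third minimum below by
\[n\kappa_j-\frac n9\ \ge\ n\kappa_j+\kappa'-\frac{2n}9\ \ge\
n\kappa_j+\kappa'-\frac{n\delta_j+\tau'-\tau}4 .\]
This completes the induction. One more step of the same kind, with Lemma
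\ref{start} in place of Lemma \ref{step}, proves the assertion.
\end{proof}

\begin{theorem}\label{main}
For every finite field $\ff_q$ there is an independent automatic multisequence
$a\in(\ff_q^3)^\infty$ for which $U$, and hence the uniform exponent $\hat\lambda$, is
transcendental.
\end{theorem}

\begin{proof}
It suffices to treat $q=p$. Put $\Lambda=Q^h$ and $\Delta_k=D_{kh}(x)$. By periodicity,
$\Delta_{k+1}=\Delta_1\Delta_k^\Lambda$. Writing $R_i=R_i(z,y)$, define
\[G_i=\sum_{k\ge1}R_i\big(x,x^{\Lambda^k}\big)\quad(i=1,2),\qquad
G_3=\sum_{k\ge1}\frac1{\Delta_k}.\]
These series have negative degree. We have $\Delta_1G_3=1+G_3^\Lambda$. The series
$G_1,G_2$ are $\ff_p[x]$--linear combinations of the series
$Y_j=\sum_{k\ge1}x^{-j\Lambda^k}$, which satisfy $Y_j-Y_j^\Lambda=x^{-j\Lambda}$. So the
multisequence is automatic. Put
\[t_*=\sum_{j\ge0}\frac{\delta_j}{Q^j},\qquad\kappa_*=\sum_{j\ge0}\frac{\kappa_j}{Q^j},\qquad
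\sigma=\sum_{j\ge1}\frac{\deg d_j}{Q^j}.\]
Then $\sigma\in[1/Q,1/9]$ is rational, $|t_*-3m|\le1/9$, and $3\kappa_*=t_*-\sigma$. We claim
\begin{equation}\label{U}
U=\frac{\kappa_*}{t_*}=\frac13\Big(1-\frac\sigma{t_*}\Big).
\end{equation}
Note that the right side lies between $1/4$ and $1/3$. Write $T=\Lambda^k$ and
$s_k=\deg\Delta_k=\sigma(T-1)$. Then $s_{k+1}\ge24mT$. Let $G_i^{[k]}$ be the $k$--th partial
sum of $G_i$. We split $[mT,m\Lambda T]$ into three ranges and let $k\to\infty$.

\smallskip\noindent
a) $mT\le t\le t_*T$:

Replacing each $G_i$ by $G_i^{[k]}$ changes no norm in this range. The exact denominator of
$G_3^{[k]}$ is $\Delta_k$, because $\Delta_k$ is a power of $\Delta_1$ and
$\Delta_kG_3^{[k]}\equiv1\bmod\Delta_1$. The denominators of $G_1^{[k-1]}$ and $G_2^{[k-1]}$
divide $x^{4mT/\Lambda}$. This in turn divides $\Delta_k$, as $y$ divides $d_1$. Therefore
\[w=v_0+v_1G_1^{[k-1]}+v_2G_2^{[k-1]}+v_3G_3^{[k]}\]
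defines a surjection $v\mapsto(w,v_1,v_2)$ from $\ff_p[x]^4$ onto
$\Delta_k^{-1}\ff_p[x]\times\ff_p[x]^2$. Give the image the norm
\[\max\big(\deg v_1,\ \deg v_2,\ t+\deg(w+v_1R_1(x,x^T)+v_2R_2(x,x^T))\big),\]
and let $\tilde\mu(t)$ be its third minimum. The kernel is generated by a vector of norm
$s_k$, and every image vector has a preimage with $\deg v_3<s_k$. Hence
\[\tilde\mu(t)\le P_4(t)\le\max(\tilde\mu(t),s_k).\]

Fix $J$ and put $n=T/Q^J$. Then $\Delta_k/D_J(x^n)$ is a polynomial of degree at most $n$. So
replacing $\Delta_k$ by $D_J(x^n)$ changes $\tilde\mu$ by at most $n$. For an integer $t'$, the
resulting normed lattice at time $nt'$ arises from that of Lemma \ref{many} at time $t'$ by the
substitution $z=x$, $y=x^n$.

This substitution multiplies the minima by $n$, up to $O_J(1)$. To see this, note that every
fixed nonzero $f\in\ff_p(z,y)$ satisfies $\deg f(x,x^n)=n\deg_yf+O(1)$ for large $n$. Take a
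reduced basis over $\ff_p(z)$, and clear its denominators in $z$. It specializes to independent
lattice vectors. Their norms, and the degree of the determinant, are multiplied by $n$ up to
$O_J(1)$. Now apply the Fact of Section 2.

The minima are $1$--Lipschitz in $t$, and $s_k<\kappa_*T$. Divide by $T=nQ^J$, let $k\to\infty$,
and then let $J\to\infty$. Lemma \ref{many} gives
\[P_4(t_*T)=\kappa_*T+o(T)\]
and, uniformly in this range,
\[P_4(t)\ge\kappa_*T-\frac{t_*T-t}4-o(T)\ge\frac{\kappa_*}{t_*}\,t-o(T).\]

\noindent
b) $t_*T\le t\le s_{k+1}$:

The vector $(-\Delta_kG_3^{[k]},0,0,\Delta_k)$ shows $P_1(t)\le s_k\le\sigma T$. Hence
$P_4(t)\ge(t-\sigma T)/3\ge(\kappa_*/t_*)\,t$.

\smallskip\noindent
c) $s_{k+1}\le t\le m\Lambda T$:

The two relations $x^{4mT}(G_i-G_i^{[k]})$, $i=1,2$, show $P_2(t)\le4mT+O(1)$. Hence
$P_4(t)\ge(t-8mT)/2-O(1)\ge t/3-O(1)$.
\smallskip

Together with (\ref{ISU}), this proves (\ref{U}). Moreover,
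\[P_1(t_*T)\ge t_*T-3P_4(t_*T)=\sigma T-o(T),\]
so the multisequence is independent.

It remains to show that $t_*$ is transcendental. The identity $z^\nu+(1-z)^\nu=1$ holds if and
only if $\nu$ is a power of $p$. Indeed, after taking $p$--th roots we may assume $p\nmid\nu$,
and for $\nu>1$ the coefficient of $z$ on the left is then $-\nu\ne0$. At the test, $\delta_j$
equals $\deg d_j$ if the identity holds, and $-\frac12\deg d_j$ otherwise. So there are
$r,r'\in\qq$, $r'\ne0$, with
\[t_*=r+r'\sum_{i\in{\cal I}}\Lambda^{-i},\qquad
{\cal I}=\{i\ge0:\ p^2+3i\mbox{ is a power of }p\}.\]
The set $\cal I$ is infinite, as $p^{2j}\equiv p^2\bmod3$. Different powers of $p$ in this residue
class differ by a factor of at least 3. Hence consecutive elements $i<i'$ of $\cal I$ satisfy
$i'\ge3i$. The sum is thus irrational, and its partial sums with denominator $\Lambda^i$
approximate it within $2\Lambda^{-3i}$. By Roth's theorem \cite{Ro} it is transcendental. So are
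$t_*$ and, by (\ref{U}), $U$.
\end{proof}

\section*{Conclusion}

The geometric progression that serves in \cite{VC} as a tool of construction governs all
automatic multisequences: up to $O(\sqrt n)$, their drain and batteries follow a profile that is
self--similar under a power of $p$. In the independent case, the pairs $(I,S)$ are exactly the
rational points with $S<1$ of the triangle (\ref{tri}).

Self--similarity makes the limit $U$ rational for $M\le2$. For $M=3$, the fine structure of the
limit profile can carry out a computation, and the uniform exponent can be transcendental, over
every finite field. We do not know whether the error term $O(\sqrt n)$ is best possible.

\begin{thebibliography}{99}

\bibitem{Bo} E.~Bombieri, Counting points on curves over finite fields (d'apr\`es
S.~A.~Stepanov), S\'eminaire Bourbaki, Exp.~430 (1972/73).

\bibitem{Br1} H.~Brenner, The rationality of the Hilbert--Kunz multiplicity in graded
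dimension two, Math.\ Ann.\ 334 (2006), 91--110.

\bibitem{Br2} H.~Brenner, Irrational Hilbert--Kunz multiplicities, arXiv:1305.5873.

\bibitem{BH} Y.~Bugeaud, G.-N.~Han, The Thue--Morse continued fractions in characteristic 2
are algebraic, arXiv:2203.02213.

\bibitem{CKMR} G.~Christol, T.~Kamae, M.~Mend\`es France, G.~Rauzy, Suites alg\'ebriques,
automates et substitutions, Bull.\ Soc.\ Math.\ France 108 (1980), 401--419.

\bibitem{DIY} Z.~Dai, K.~Imamura, J.~Yang, Asymptotic behavior of normalized linear
complexity of multi-sequences, SETA 2004, LNCS 3486, Springer, 2005.

\bibitem{De} H.~Derksen, A Skolem--Mahler--Lech theorem in positive characteristic and finite
automata, Invent.\ Math.\ 168 (2007), 175--224.

\bibitem{Fi} A.~Firicel, Rational approximations to algebraic Laurent series with coefficients
in a finite field, arXiv:1102.5764.

\bibitem{La} A.~Langer, Semistable sheaves in positive characteristic, Ann.\ of Math.\ 159
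(2004), 251--276.

\bibitem{Le} C.~Lech, A note on recurring series, Ark.\ Mat.\ 2 (1953), 417--421.

\bibitem{Ma41} K.~Mahler, An analogue to Minkowski's geometry of numbers in a field of series,
Ann.\ of Math.\ 42 (1941), 488--522.

\bibitem{Ma49} K.~Mahler, On a theorem of Liouville in fields of positive characteristic,
Canad.\ J.\ Math.\ 1 (1949), 397--400.

\bibitem{dM} B.~de Mathan, Approximation exponents for algebraic functions in positive
characteristic, Acta Arith.\ 60 (1992), 359--370.

\bibitem{MW} L.~M\'erai, A.~Winterhof, On the $N$th linear complexity of automatic sequences,
J.\ Number Theory 187 (2018), 415--429.

\bibitem{Oo} T.~Ooto, On Diophantine exponents for Laurent series over a finite field,
arXiv:1611.05719.

\bibitem{Ro} K.~F.~Roth, Rational approximations to algebraic numbers, Mathematika 2 (1955),
1--20.

\bibitem{Roy} D.~Roy, On the topology of Diophantine approximation spectra, arXiv:1610.06005.

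\bibitem{RW} D.~Roy, M.~Waldschmidt, Parametric geometry of numbers in function fields,
arXiv:1704.00291.

\bibitem{Sch} W.~M.~Schmidt, On continued fractions and Diophantine approximation in power
series fields, Acta Arith.\ 95 (2000), 139--166.

\bibitem{SS} W.~M.~Schmidt, L.~Summerer, Parametric geometry of numbers and applications, Acta
Arith.\ 140 (2009), 67--91.

\bibitem{Th} D.~S.~Thakur, Diophantine approximation exponents and continued fractions for
algebraic power series, J.\ Number Theory 79 (1999), 284--291.

\bibitem{Tr} V.~Trivedi, Semistability and Hilbert--Kunz multiplicities for curves, J.\ Algebra
284 (2005), 627--644.

\bibitem{VC} M.~Vielhaber, M.~del P.~Canales Chac\'on, The asymptotic normalized linear
complexity of multisequences, arXiv:0705.4138.

\bibitem{Wi} A.~Winterhof, Pseudorandomness of algebraic binary sequences, arXiv:2612.30385.

\end{thebibliography}

\end{document}
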